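# Is Offline Policy Selection Still Hard When the Candidates Are Learned?

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline policy selection (OPS) can require a number of episodes exponential in the horizon $H$, and this is taken as evidence that tuning offline reinforcement learning algorithms is intractable. The hard instance, however, contains a candidate that already knows a route the data never shows. In a tuning pipeline, the candidates are themselves learned from offline data. We determine the sample complexity of OPS for such candidates in finite MDPs, with no coverage assumption. Suppose the behavior policy is uniform and $K$ learners, indifferent to how the actions at each state are labeled, are trained on $m$ episodes. Up to logarithmic factors, and unless the horizon is very short,

$$
\frac{SAKm\,V_{max}^2}{\delta\,\varepsilon^2}\cdot 2^{\Theta(\sqrt{\log H})}
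$$

validation episodes are necessary and sufficient to select an $\varepsilon$-best candidate with probability $1-\delta$. The exponential factor is thus replaced by one that is smaller than every power of $H$, though larger than every power of $\log H$. If the learners use no random seed, this factor and the factor $K$ both disappear. The factor $m$ remains, so no fixed train–validation split is sound. The main tool is a martingale inequality showing that learned policies are covered on average by the distribution they were trained on.

## 1 Introduction

A typical offline reinforcement learning (RL) pipeline has two phases. Several algorithm–hyperparameter pairs are trained on logged episodes, and held-out episodes are then used to choose one of the resulting policies. The second phase is called *offline policy selection* (OPS).

Liu et al. (2026) studied the limits of this phase. They reduced off-policy evaluation (OPE) to OPS and concluded that selection can require $\tilde\Omega(A^{H-1}/\varepsilon^2)$ episodes with $A$ actions and horizon $H$. Their instance, taken from Xiao et al. (2022), is a combination lock. One candidate enters the correct combination, and the data almost never reveals whether the reward behind the lock is worth having.

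It is not clear how the first phase could produce that candidate. The training episodes have the same distribution as the validation episodes, so they do not show the combination either. A learner can still stitch logged fragments together, imitate one lucky episode, or guess. Each of these can take it far from the data distribution. This leads to our first question: *Is OPS still hard when the candidates have to be learned?*

If it is not, we also want to know *how the validation set should scale with the training set*. In supervised learning, $O(\log(K/\delta)/\varepsilon^2)$ held-out examples suffice to choose among $K$ models, however they were trained. Nie et al. (2022) gave an example in which an equal split fails in offline RL. We are not aware of a result that says how much validation data is enough.

Our first contribution is to prove that OPS with learned candidates has polynomial sample complexity in every finite MDP. With a uniform behavior policy, we only ask that the learners treat the action labels at each state symmetrically. With a general behavior policy, the result covers learners that fall back on that policy where they have no data. The proof shows that training on $m$ episodes raises the expected visitation probability of a state–action pair by a factor of at most $m\cdot2^{O(\sqrt{\log H})}$, up to a logarithm.

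Our second contribution is a lower bound showing that every factor in the resulting rate is needed, including $2^{\Theta(\sqrt{\log H})}$. We also trace this factor and the linear dependence on $K$ to their source, which is random choices frozen at training time.

## 2 Background

We use the finite-horizon model of Liu et al. (2026). An MDP $M=(\mathcal S,\mathcal A,H,s_0,Q)$ has $S$ states and $A\ge2$ actions. The states are partitioned into layers $\mathcal S_0=\{s_0\},\dots,\mathcal S_{H-1}$, followed by a terminal state of value zero. At a pair $x=(s,a)$, the reward and next state are drawn as $(R,S')\sim Q(\cdot|x)$. Rewards lie in $[0,r_{max}]$, and we write $V=V_{max}=Hr_{max}$. For a function $f$ on states, $Pf(x)=\mathbb E[f(S')\mid x]$.

A policy $\pi:\mathcal S\to\Delta(\mathcal A)$ has value functions $v^\pi$ and $q^\pi$, and value $J(\pi)=v^\pi(s_0)$. It visits $s$ with probability $d^\pi(s)$ and $x$ with probability $d^\pi(x)$. Data is collected by a behavior policy $\pi_b$, and $\mu=d^{\pi_b}$.

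The training set $D$ has $m\ge1$ episodes and the validation set $D'$ has $n$ episodes, all independent. Let $N(s)$ and $N(s,a)$ be the visit counts in $D$. A state or pair is *seen* if its count is positive. Logarithms are natural unless marked, and $\log_+y=\max\{0,\log y\}$.

## 3 On the Sample Complexity of OPS with Learned Candidates

A *learner* is a possibly randomized map $\mathsf{Alg}$ from training sets to policies. It stands for one algorithm with one hyperparameter setting. Given $K$ learners, the candidates are $\pi_i=\mathsf{Alg}_i(D)$. The learners may share randomness, but they do not see $D'$.

**Definition 1 ($(\varepsilon,\delta)$-sound selection).** An OPS algorithm receives $D$, $D'$ and $\pi_1,\dots,\pi_K$, and outputs one candidate $\hat\pi$. It is $(\varepsilon,\delta)$-sound for the given learners on $M$ if

$$
\Pr\Big(J(\hat\pi)\ge\max_i J(\pi_i)-\varepsilon\Big)\ge1-\delta,
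$$

where the probability covers both training and selection.

A learner could ignore $D$ and output a hard-coded combination. We rule this out with a symmetry condition. A *relabeling* $\sigma=(\sigma_s)_{s\in\mathcal S}$ permutes the actions separately at each state. It acts on datasets by renaming the logged actions, and on policies by $(\sigma\pi)(\sigma_s(a)|s)=\pi(a|s)$.

**Definition 2 (Symmetric learner).** A learner is *symmetric* if $\mathsf{Alg}(\sigma D)$ and $\sigma\mathsf{Alg}(D)$ have the same distribution for all $\sigma$ and $D$.

Tabular Q-learning, fitted Q-iteration, conservative Q-learning and pessimistic value iteration are symmetric for all hyperparameter values, given i.i.d. initialization and random tie-breaking. A symmetric learner need not be pessimistic or consistent. It may even know the whole MDP up to action labels.

### 3.1 Learned Policies Are Covered on Average

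Consider the set of policies

$$
\Pi(D)=\big\{\pi:\ \pi(a|s)\le(1+N(s))\,\pi_b(a|s)\text{ for every unseen pair }(s,a)\big\}.
$$

These policies equal $\pi_b$ at unseen states and may use seen actions freely.

**Definition 3 (Anchored learner).** A learner is *anchored* if $\mathbb E[d^{\mathsf{Alg}(D)}(x)\mid D]\le\max_{\pi\in\Pi(D)}d^\pi(x)$ for all $D$ and $x$.

Any learner with outputs in $\Pi(D)$ is anchored. An example, for arbitrary $\pi_b$, is safe policy improvement with baseline bootstrapping (Laroche et al., 2019). Symmetric learners often output deterministic policies outside $\Pi(D)$, but they are anchored too.

**Lemma 1.** If $\pi_b$ is uniform, every symmetric learner is anchored.

Our main technical result bounds what an anchored learner can reach.

**Theorem 1 (Coverage of learned policies).** Let $\Lambda_H=8\cdot20^{\lceil\sqrt{\log_2H}\rceil}$. For every MDP, every behavior policy and every pair $x$,

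$$
\mathbb E\Big[\max_{\pi\in\Pi(D)}d^\pi(x)\Big]\le\Lambda_H\;m\mu(x)\,\log\Big(e+\frac1{m\mu(x)}\Big),
$$

where the right side is zero if $\mu(x)=0$.

The proof divides the horizon into blocks and looks at the last block in which the policy visits a seen state. From then on, the policy acts as $\pi_b$. If its prospects at the end of that block are not much better than those of the training episodes, a maximal inequality applies. Otherwise we recurse inside the block, and the costs of the recursive calls telescope. All proofs are in the appendix.

### 3.2 FQE Is Sample Efficient for Learned Candidates

Theorem 1 controls coverage only in expectation, so we need an estimator whose error degrades gradually on rare pairs. Algorithm 1 is tabular fitted Q evaluation (FQE; Le et al., 2019), combined with the subsampling device of Li et al. (2024) to make the layers independent. It does not need to know $\pi_b$.

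> **Algorithm 1: OPS by subsampled FQE**
>
> 1. Set $L=\log(10SAK/\delta)$. Split $D'$ into two parts of $n'=\lfloor n/2\rfloor$ episodes, with visit counts $N_1$ and $N_2$.
> 2. Set $k(x)=\max\{0,\lfloor N_1(x)/4-2L\rfloor\}$. If $N_2(x)<k(x)$ for some $x$, output $\pi_1$.
> 3. For each candidate $\pi$, work backward through the layers. Let $\hat q(x)$ be the average of $r+\hat v(s')$ over the first $k(x)$ transitions from $x$ in the second part, or zero if $k(x)=0$. Let $\hat v(s)=\sum_a\pi(a|s)\hat q(s,a)$.
> 4. Output a candidate with the largest $\hat J(\pi)=\hat v(s_0)$.

**Theorem 2 (Upper bound).** Let $\varepsilon\in(0,V]$ and $\delta\in(0,1)$. For every MDP, every behavior policy and any $K$ anchored learners, Algorithm 1 is $(\varepsilon,\delta)$-sound when

$$
n\ \ge\ C\,\Lambda_H\,\frac{SAKm\,V^2}{\delta\varepsilon^2}\,\log^2\frac{SAKV}{\delta\varepsilon},
$$

where $C$ is an absolute constant.

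The theorem also has a form that makes no assumption on the learners.

**Corollary 1 (Arbitrary learners).** Fix any MDP and any $K$ learners, and let $\pi_b$ be uniform. Apply a uniformly random relabeling to the MDP. With $n$ as in Theorem 2, Algorithm 1 is $(\varepsilon,\delta)$-sound, where the probability includes the relabeling.

The exponential lower bound therefore depends on the candidates having prior information about the action labels.

### 3.3 Every Factor Is Necessary

**Theorem 3 (Lower bound).** There are absolute constants $c_0,C_0,\delta_0>0$ such that the following holds. Let $\pi_b$ be uniform, and suppose

$$
K\ge2,\qquad \varepsilon\le V/24,\qquad\delta\le\delta_0,\qquad S\ge12H,\qquad H\ge C_0\log(SKm/\delta).\tag{1}
$$

There are $K$ independent runs of one symmetric learner such that any algorithm that is $(\varepsilon,\delta)$-sound for them on all MDPs of size $(S,A,H)$ needs

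$$
n\ \ge\ c_0\,(3/2)^{\sqrt{\log_2H}}\ \frac{SAKm\,V^2}{\delta\varepsilon^2}.
$$

Some lower limit on $H$ is unavoidable, because importance sampling always succeeds with $O(A^HV^2\log(K/\delta)/\varepsilon^2)$ episodes.

The construction places four obstacles in series.

1. A short lock is opened by some training episode with probability of order $\delta$, and the learner copies that episode. This contributes $m/\delta$.
2. An AND–OR formula is much easier to satisfy for a learner that has seen one failed attempt. This contributes $2^{\Omega(\sqrt{\log H})}$.
3. A second lock is opened by one of the $K$ seeds through luck. This contributes $K$.
4. A tree sends the lucky candidate to one of $\Omega(SA)$ pairs, whose unknown payoff must be estimated. This contributes $SAV^2/\varepsilon^2$.

### 3.4 Implication: No Fixed Split Is Sound

Take $A=K=2$, $\varepsilon=V/24$, $\delta=\delta_0$, $H=\Theta(\log m)$ and $S=12H$ in Theorem 3. Soundness then requires $n=\Omega(m\log m)$. Any fixed ratio $n/m$ thus fails for large $m$, on MDPs with only $O(\log m)$ states. More training data lets a learner commit to rarer events, and the validation set has to observe those events repeatedly.

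## 4 OPS without Random Seeds

### 4.1 A Sound Replay Algorithm

Call a learner *seedless* if it is a deterministic function of $D$. Its output may still be a stochastic policy, for example one that splits ties evenly at run time. A seedless symmetric learner must act uniformly at every unseen state.

With uniform $\pi_b$, the validation data is then on-policy away from the seen states. We cut the validation episodes at the seen states and replay the resulting segments to simulate each candidate. This applies the queue-based evaluator of Mandel et al. (2016) to segments instead of single transitions.

**Theorem 4 (Seedless learners).** Let $\pi_b$ be uniform, $\varepsilon\in(0,V]$ and $\delta\in(0,1)$.

(a) If all $K$ candidates act uniformly at unseen states, the replay algorithm is $(\varepsilon,\delta)$-sound on every MDP with

$$
n=O\Big(\frac{SAm\,V^2}{\delta\varepsilon^2}\log\frac{SAK}\delta\Big).
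$$

(b) Under conditions (1), there are $K$ seedless symmetric learners for which soundness on all MDPs of size $(S,A,H)$ requires $n\ge c_0\,SAmV^2/(\delta\varepsilon^2)$.

### 4.2 Comparison to Existing Results

Table 1 summarizes the bounds. The last two rows show that random seeds multiply the worst-case cost of validation by $K\cdot2^{\Theta(\sqrt{\log H})}$.

**Table 1.** Validation episodes needed with a uniform behavior policy, omitting logarithmic factors.

| Candidates | Episodes | Source |
|---|---|---|
| Arbitrary | at least $A^{H-1}/\varepsilon^2$ | Liu et al. (2026) |
| From symmetric learners | $2^{\Theta(\sqrt{\log H})}\,SAKmV^2/(\delta\varepsilon^2)$ | Theorems 2 and 3 |
| From seedless symmetric learners | $SAmV^2/(\delta\varepsilon^2)$ | Theorem 4 |

The closest result for learned candidates is Theorem 1 of Nie et al. (2022). In a chain with a uniform behavior policy, they show that maximizing a validation score on a single equal split fails with constant probability. Our lower bounds apply to every selection rule, determine how large the ratio $n/m$ must be, and come with matching upper bounds.

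Our assumptions exclude learners that generalize action preferences across states, as neural networks do. Corollary 1 covers them only after the labels are shuffled. The restriction is needed: a learner that plays one random action everywhere opens a lock with a constant combination with probability $1/A$, however long the lock is. Symmetry also cannot replace anchoring for a general $\pi_b$, since a symmetric learner may choose an action that $\pi_b$ never takes.

## 5 Conclusion

Taking the training phase into account changes the worst-case cost of OPS from exponential to polynomial for symmetric learners, with no coverage assumption. The cost is linear in the size of the training set, and it is also linear in the number of random seeds.

Three questions remain: (1) the constant in the exponent of $2^{\Theta(\sqrt{\log H})}$, (2) which forms of generalization across states preserve Theorem 1, and (3) whether choosing the learner with the best *expected* value is cheaper than choosing the best realized policy.

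## A Related Work

Positive results for evaluation and selection usually take coverage as a hypothesis. In finite MDPs, Yin et al. (2021) and Ren et al. (2021) give bounds in terms of the smallest visitation probability, which can be exponentially small. With function approximation, Zhang and Jiang (2021) and van der Laan et al. (2026) select among value functions using Bellman tournaments. Foster et al. (2022) and Jia et al. (2024) show that coverage and realizability alone do not remove the dependence on the state space or an exponential dependence on other parameters. These works do not derive coverage from the way the candidates were trained.

Several of our tools have precedents. Symmetrizing over labels is standard in bandit lower bounds (e.g., Simchowitz et al., 2017). The separation of large martingale jumps in Section B.2 is in the spirit of the decomposition of Davis (1970), and the induction there ends with the argument for Doob's $L\log L$ inequality. The total variance argument in Section B.3 follows Azar et al. (2013) and Ren et al. (2021). Iterated AND–OR formulas are a classical way to amplify probabilities (Valiant, 1984). We use them to amplify the advantage gained from observing one evaluation.

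## B Technical Details

We use two consequences of Markov's inequality applied to $e^{X}$ and $e^{-X}$. If $X$ is binomial with mean $\nu$, then

$$
\Pr(X>2\nu+L)\le e^{-L},\qquad\Pr(X<\nu/2-L)\le e^{-L}.\tag{2}
$$

### B.1 Proof of Lemma 1

Fix $D$ and let $\pi=\mathsf{Alg}(D)$. Let $\sigma$ permute the unseen actions at each state uniformly at random, independently across states and of $\pi$. Since $\sigma D=D$, the policies $\sigma\pi$ and $\pi$ have the same distribution.

The probability $d^\pi(x)$ is a sum over paths, and each term contains at most one factor $\pi(\cdot|s)$ for each state $s$. Hence $\mathbb E_\sigma[d^{\sigma\pi}(x)]=d^{\bar\pi}(x)$, where $\bar\pi=\mathbb E_\sigma[\sigma\pi]$. If $j<A$ distinct actions are seen at $s$, each unseen action satisfies

$$
\bar\pi(a|s)\le\frac1{A-j}\le\frac{1+j}A\le\frac{1+N(s)}A .
$$

Thus $\bar\pi\in\Pi(D)$, and the lemma follows by averaging over $\pi$. ∎

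### B.2 Proof of Theorem 1

For layers $t<t'$ and a function $\varphi:\mathcal S_{t'}\to[0,\infty)$, define

$$
G_{t,t'}(\varphi)=\max_{s\in\mathcal S_t}\ \max_{\pi\in\Pi(D)}\ \mathbb E^\pi\big[\varphi(S_{t'})\,\mathbb I\{\text{one of }S_t,\dots,S_{t'-1}\text{ is seen}\}\ \big|\ S_t=s\big].
$$

The inner expectation is over a new episode, with $D$ fixed. This quantity depends on $D$ only through the states and actions in layers $t,\dots,t'-1$. Let $S^i_h$ denote the state of training episode $i$ in layer $h$.

**Lemma 2.** Fix an integer $B\ge1$, and set $\lambda_0=3$ and $\lambda_{k+1}=5\lambda_k+2B^2$. Suppose $1\le t'-t\le B^k$. Let the training episodes start from arbitrary fixed states in layer $t$ and follow $\pi_b$ independently. Put $F=\sum_{i=1}^m\varphi(S^i_{t'})$. Then for every $z>0$,

$$
\mathbb E[G_{t,t'}(\varphi)]\le\lambda_k\Psi,\qquad\text{where }\Psi=z+\mathbb E[F\log_+(F/z)].
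$$

*Proof.* We use induction on $k$.

**Base case.** Here $t'=t+1$. At a seen state $s$, every $\pi\in\Pi(D)$ satisfies $\pi(a|s)\le N(s,a)+2N(s)\pi_b(a|s)$ for all $a$. Therefore

$$
G_{t,t+1}(\varphi)\le\sum_{s\in\mathcal S_t}\sum_a\big(N(s,a)+2N(s)\pi_b(a|s)\big)P\varphi(s,a).
$$

The right side has expectation $3\mathbb E[F]$, and $F\le z+F\log_+(F/z)$.

**Inductive step.** Suppose $t'-t\le B^{k+1}$. Choose $t=t_0<\dots<t_w=t'$ with $w\le B$ and $t_{j+1}-t_j\le B^k$. Block $j$ consists of layers $t_j,\dots,t_{j+1}-1$. Define

$$
f_j(s)=\mathbb E^{\pi_b}[\varphi(S_{t'})\mid S_{t_j}=s],\qquad F_j=\sum_if_j(S^i_{t_j}),\qquad Y_j=\max\{z,F_0,\dots,F_j\}.
$$

Let $\mathcal F_j$ be generated by the training episodes up to their states in layer $t_j$. Then $(F_j)$ is a nonnegative martingale with $F_w=F$. Write $Y=Y_w$ and $I=\mathbb E[F\log(Y/z)]$. Finally, let

$$
\varphi_j=f_{j+1}\,\mathbb I\{f_{j+1}>BY_j\},
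$$

which is an $\mathcal F_j$-measurable function on $\mathcal S_{t_{j+1}}$.

Fix $D$ and $\pi\in\Pi(D)$, and split according to the last block in which the new episode visits a seen state. Since $\pi=\pi_b$ at unseen states,

$$
\mathbb E^\pi\big[\varphi(S_{t'})\,\mathbb I\{\text{no seen state in blocks after }j\}\ \big|\ S_{t_{j+1}}\big]\le f_{j+1}(S_{t_{j+1}})\le BY_j+\varphi_j(S_{t_{j+1}}).
$$

By the Markov property,

$$
G_{t,t'}(\varphi)\le\sum_{j=0}^{w-1}\Big(BY_j+G_{t_j,t_{j+1}}(\varphi_j)\Big).\tag{3}
$$

We apply the induction hypothesis to block $j$, conditionally on $\mathcal F_j$, with $z_j=Y_j/B$. The relevant sum is $F^{(j)}=\sum_i\varphi_j(S^i_{t_{j+1}})\le F_{j+1}$. It vanishes unless $F_{j+1}>BY_j$, in which case $Y_{j+1}=F_{j+1}$ and $B<Y_{j+1}/Y_j$. Hence

$$
F^{(j)}\log_+\frac{F^{(j)}}{z_j}\le2F_{j+1}\log\frac{Y_{j+1}}{Y_j}.
$$

By the martingale property, replacing $F_{j+1}$ with $F$ does not change the expectation of the right side. The logarithms then telescope. Since $Y_0\ge z$, these terms contribute at most $2I$ in total. Also $\sum_jz_j\le Y$ and $\sum_jBY_j\le B^2Y$. So (3) gives

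$$
\mathbb E[G_{t,t'}(\varphi)]\le B^2\,\mathbb E[Y]+\lambda_k\big(\mathbb E[Y]+2I\big).\tag{4}
$$

Doob's maximal inequality gives $y\Pr(Y\ge y)\le\mathbb E[F\,\mathbb I\{Y\ge y\}]$ for $y>z$. Dividing by $y$ and integrating yields $\mathbb E[Y]\le z+I$. Since $F\log(Y/F)\le Y/e$,

$$
z+I\le\Psi+\mathbb E[Y]/e\le\Psi+(z+I)/e .
$$

Thus $\mathbb E[Y]$ and $I$ are both at most $\frac e{e-1}\Psi\le1.6\Psi$. Substituting into (4) gives the bound $(2B^2+5\lambda_k)\Psi$. ∎

To prove the theorem, let $x$ lie in layer $h$. Redefine the transitions out of layer $h$ so that the next state records whether the pair was $x$, and let $\varphi$ be the indicator of that outcome. This affects neither $d^\pi(x)$ nor the constraints on $\pi$ in layers up to $h$. Since $s_0$ is always seen,

$$
\max_{\pi\in\Pi(D)}d^\pi(x)=G_{0,h+1}(\varphi).
$$

Take $k=\lceil\sqrt{\log_2H}\rceil$ and $B=2^k$. Then $B^k\ge H$ and $\lambda_k\le5^k(3+B^2/2)\le4\cdot20^k$.

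Now $F$ is binomial with mean $u=m\mu(x)$, so $\mathbb E[F^2]\le u^2+u$. If $u>0$, take $z=u$. Jensen's inequality under the measure with density $F/u$ gives

$$
\mathbb E[F\log_+(F/u)]\le\mathbb E[F\log(1+F/u)]\le u\log\big(1+\mathbb E[F^2]/u^2\big)\le u\log(2+1/u).
$$

Hence $\Psi\le2u\log(e+1/u)$, as required. If $u=0$, let $z\to0$. ∎

### B.3 Proof of Theorem 2 and Corollary 1

**Lemma 3.** For fixed policies $\pi_1,\dots,\pi_K$, let

$$
g_i=\sum_xd^{\pi_i}(x)\min\Big\{1,\frac{40L}{n'\mu(x)}\Big\}.
$$

With probability at least $1-\delta/2$, Algorithm 1 reaches step 3 and $|\hat J(\pi_i)-J(\pi_i)|\le V(2\sqrt{g_i}+10g_i)$ for all $i$.

*Proof.* **Counts.** By (2), except with probability $3SAe^{-L}$, every pair satisfies

$$
n'\mu(x)/2-L\le N_1(x)\le2n'\mu(x)+L,\qquad N_2(x)\ge n'\mu(x)/2-L .
$$

Then $k(x)\le N_2(x)$ and $k(x)+4L\ge n'\mu(x)/8$. It follows that

$$
b(x):=\frac L{\max\{k(x),L\}}\le\min\Big\{1,\frac{40L}{n'\mu(x)}\Big\}.
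$$

**Concentration.** Generate the second part of $D'$ from independent lists, one for each pair $x$, of i.i.d. draws from $Q(\cdot|x)$. The $j$-th visit to $x$ reads the $j$-th entry. Condition on the first part, and define $\hat q$ and $\hat v$ from the first $k(x)$ entries of each list. On the event above, these agree with the algorithm's estimates.

Fix a candidate $\pi$. Let $\xi(x)=\hat q(x)-\mathbb E[R+\hat v(S')\mid x]$ and $\tau^2(x)=\mathrm{Var}(R+\hat v(S')\mid x)$, treating $\hat v$ as fixed. The next layer's $\hat v$ is independent of the list at $x$, and $R+\hat v(S')\in[0,V]$. By Bernstein's inequality, with probability at least $1-2e^{-L}$,

$$
|\xi(x)|\le\sqrt{2\tau^2(x)b(x)}+Vb(x).\tag{5}
$$

This holds trivially when $k(x)\le L$. The total failure probability, over all counts, pairs and candidates, is at most $5SAKe^{-L}=\delta/2$.

**Summing the errors.** Write $d=d^\pi$, $\Delta=\hat v-v^\pi$ and $Z=\sum_xd(x)|\xi(x)|$, and let $g$ be the $g_i$ of this candidate. We have $\hat q-q^\pi=\xi+P\Delta$. Unrolling this identity gives $|\hat J(\pi)-J(\pi)|\le Z$.

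By the law of total variance, $\sum_xd(x)\mathrm{Var}(R+v^\pi(S')\mid x)$ is at most the variance of the return, which is at most $V^2/4$. By Jensen's inequality,

$$
\sum_xd(x)P(\Delta^2)(x)=\sum_{s\ne s_0}d(s)\Delta(s)^2\le\sum_xd(x)(\hat q-q^\pi)(x)^2 .
$$

Subtracting $\sum_xd(x)(P\Delta(x))^2$ gives

$$
\sum_xd(x)\mathrm{Var}(\Delta(S')\mid x)\le\sum_xd(x)\,\xi(x)\,(\hat q-q^\pi+P\Delta)(x)\le2VZ .
$$

Therefore $\sum_xd(x)\tau^2(x)\le V^2/2+4VZ$. By (5) and the Cauchy–Schwarz inequality,

$$
Z\le\sqrt{g\,(V^2+8VZ)}+Vg\le V\sqrt g+Z/2+5Vg .
$$

Rearranging proves the lemma. ∎

*Proof of Theorem 2.* Let $u_0=40Lm/n'$. The function $u\log(e+1/u)$ is increasing and $\log(e+1/u)$ is decreasing, so

$$
u\log(e+1/u)\min\{1,u_0/u\}\le u_0\log(e+1/u_0)\qquad\text{for all }u>0 .
$$

By anchoring and Theorem 1, $\mathbb E[g_i]\le SA\Lambda_Hu_0\log(e+1/u_0)$.

Set $\kappa=1152\,SAK\Lambda_HV^2/(\delta\varepsilon^2)$. Since $H\le S$, the assumed bound on $n$ gives $n'\ge80Lm\kappa\log\kappa$ when $C$ is large enough. Then $u_0\le1/(2\kappa\log\kappa)$, and so $u_0\log(e+1/u_0)\le1/\kappa$. By Markov's inequality, $\sum_ig_i\le(\varepsilon/24V)^2$ with probability at least $1-\delta/2$.

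The candidates are independent of $D'$, so Lemma 3 applies conditionally on them. With probability at least $1-\delta$, every estimate is within $\varepsilon/2$ of the truth, and the selected policy is within $\varepsilon$ of the best. ∎

*Proof of Corollary 1.* Running $\mathsf{Alg}_i$ on the relabeled MDP $\sigma M$ is equivalent to running $\mathsf{Alg}'_i(D)=\sigma^{-1}\mathsf{Alg}_i(\sigma D)$ on $M$. For any fixed relabeling $\sigma'$, the product $\sigma\sigma'$ is again uniform, so $\mathsf{Alg}'_i$ is symmetric. Relabeling changes neither the uniform behavior policy nor the estimates of Algorithm 1. The result follows from Lemma 1 and Theorem 2. ∎

### B.4 Proof of Theorem 3

A *gate* is a state with two deterministic successors. A set of $\lfloor A/2\rfloor$ actions *succeeds* and leads to the first, and the other actions lead to the second. A uniform action succeeds with probability $c=\lfloor A/2\rfloor/A\in[1/3,1/2]$.

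Our learner, the *follower*, outputs a deterministic policy by choosing an action independently at each state. At a gate where some logged action succeeded, it picks one such action uniformly. At every other state, it picks uniformly among all actions. It recognizes success from the logged next state, so it is symmetric.

**The amplifier.** Let $\Phi$ be an AND–OR formula in which each of $\ell$ variables appears once. Evaluate it from left to right, stopping an AND at its first false argument and an OR at its first true argument. After a variable is read, the next variable to read, or the final value, depends only on that variable and its value. It differs between the two values, because every variable of such a formula is relevant.

We can thus realize $\Phi$ in $\ell$ layers. Variable $v$ is a gate in layer $v$, and success means true. Waiting states carry the index of the next variable, or the final value, through the skipped layers. This uses at most $\ell(\ell+2)$ states.

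Suppose exactly one training episode enters $\Phi$. Let $p(\Phi)$ be the probability that it evaluates $\Phi$ to true. Let $q(\Phi)$ be the probability that the resulting follower does so.

**Lemma 4.** For every $H$, there is a formula with at most $\sqrt H$ variables such that $q\ge1/10$ and $q/p\ge\max\{3/2,\ c_1(3/2)^{\sqrt{\log_2H}}\}$, where $c_1>0$ is an absolute constant.

*Proof.* Write $\alpha=q/p$. A single variable has $p=c$ and $q=c(2-c)$. If the episode finds a formula true, the variables it found true force that value, so the follower also finds it true. This yields two composition rules for copies of a formula on disjoint variables.

*AND of two copies.* With probability $p$, the episode passes the first copy and enters the second. With probability $q-p$, only the follower passes the first copy, and it faces the second without data. The new probabilities are $p^2$ and $pq+(q-p)p$, and the new ratio is $2\alpha-1$.

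*OR of $r$ copies.* Whenever the follower fails a copy, so does the episode, and both move on to the next copy. The new probabilities are $1-(1-p)^r$ and $1-(1-q)^r$.

Let $\Phi_0$ be the AND of eight variables. Applying the first rule three times gives $\alpha_0=1+8(1-c)\in[5,7]$ and $q_0=\alpha_0c^8\in[5\cdot3^{-8},1/4]$. Given $\Phi_k$, put

$$
\tilde q=2p_kq_k-p_k^2\in[q_k^2/\alpha_k,\ q_k^2],\qquad r=\lfloor1/(4\tilde q)\rfloor .
$$

Let $\Phi_{k+1}$ be the OR of $r$ copies of the AND of two copies of $\Phi_k$.

Inductively $q_k\le1/4$ and $\alpha_k\ge5$, so $r\tilde q\in[1/8,1/4]$. We have $ry(1-ry/2)\le1-(1-y)^r\le ry$, and $(1-(1-y)^r)/y$ is decreasing in $y$. These facts give

$$
\tfrac1{10}\le q_{k+1}\le\tfrac14,\qquad\tfrac32\alpha_k\le\tfrac78(2\alpha_k-1)\le\alpha_{k+1}\le2\alpha_k .
$$

The number of variables satisfies $\ell_{k+1}=2r\ell_k\le\ell_k\alpha_k/(2q_k^2)=O(2^k)\,\ell_k$. Hence $\log_2\ell_k\le k^2/2+O(k)$ for $k\ge1$.

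Take the largest $k\ge1$ with $\ell_k\le\sqrt H$. Then $k\ge\sqrt{\log_2H}-O(1)$ and $\alpha_k\ge5(3/2)^k$. If there is no such $k$, then $H$ is bounded by an absolute constant and a single variable suffices. ∎

**The MDP.** Let $\beta=8640\,\delta$, and choose $\delta_0$ so that $\beta\le1/2$. Let $\gamma=3\varepsilon/V\le1/8$. An episode meets the following parts in order.

1. A series of gates that a uniform policy passes with probability $\rho_1\in(\beta/(3m),\ \beta/m]$.
2. The formula of Lemma 4.
3. A series of gates that a uniform policy passes with probability $\rho_2\in(1/(6K),\ 1/(2K)]$.
4. A deterministic tree. Choose $j$ with $A^j\le S/8<A^{j+1}$, and let $b=\lfloor S/(8A^j)\rfloor$. Take the full $A$-ary tree of depth $j$, and give each deepest node $b$ children, dividing its actions as evenly as possible.

Suitable lengths exist in parts 1 and 3 because $c\ge1/3$. The tree has $W=bA^j\ge S/16$ leaves and at most $3S/8$ states. From its root, a uniform policy reaches each leaf pair with probability at most $2/(WA)\le32/(SA)$.

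An episode that fails a gate in part 1 or 3, or finds the formula false, moves to a track that waits until the layer of the leaves. From there it enters a paying track with probability $1/2$. From a leaf pair $x$, the paying track is entered with probability $1/2+\theta_x\gamma$, where $\theta_x\in\{\pm1\}$. All other episodes enter a nonpaying track. The paying track gives $r_{max}$ at each remaining step, and there are no other rewards.

Parts 1–4 use $\sqrt H+O(\log(SKm/\delta))\le H/2$ layers when $C_0$ is large enough. The paying track is therefore worth $V'\ge V/2$. The MDP has at most $3S/8+7H\le S$ states, and we pad it with unreachable ones. Every leaf pair satisfies

$$
\mu(x)\le\frac{32\rho_1p\rho_2}{SA}\le\frac{16\beta p}{SAKm}.\tag{6}
$$

**The bad event.** Draw the signs $\theta_x$ independently and uniformly, and run $K$ independent followers. Let $E$ be the event that exactly one training episode passes part 1, this episode finds the formula false, and exactly one candidate reaches the tree.

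The first condition has probability at least $m\rho_1(1-m\rho_1)>\beta/6$. Condition on it. All followers then pass part 1. Let $\eta$ be the probability, given $D$, that a follower finds the formula true. Then

$$
\mathbb E\big[\eta\,\mathbb I\{\text{the episode finds it false}\}\big]=q-p\ge q/3\ge1/30 .
$$

When the episode finds the formula false, part 3 is unseen. Each follower then reaches the tree independently with probability $\eta\rho_2$. Exactly one does so with probability at least $K\eta\rho_2(1-K\rho_2)\ge\eta/12$. Altogether, $\Pr(E)>\beta/2160=4\delta$.

**The testing problem.** Condition on a training set and candidates for which $E$ holds. No training episode entered the tree, so the signs are still independent and uniform. One candidate reaches a leaf pair $x^*$ and has value $V'(1/2+\theta_{x^*}\gamma)$. The others have value $V'/2$. Since $\gamma V'>\varepsilon$, a successful selection determines $\theta_{x^*}$.

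Reveal all the other signs to the algorithm. The KL divergence between the Bernoulli distributions with means $1/2\pm\gamma$ is at most $16\gamma^2$. By the chain rule, the divergence between the two possible distributions of $D'$ is at most $16\gamma^2n\mu(x^*)$. If this is at most $1/2$, Pinsker's inequality shows that any test errs with probability at least $1/4$.

By (6), this applies whenever $n\le SAKm/(512\beta p\gamma^2)$. The failure probability averaged over $\theta$ is then at least $\Pr(E)/4>\delta$, so the algorithm is not sound for some $\theta$. Since $1/p\ge q/p\ge c_1(3/2)^{\sqrt{\log_2H}}$, the theorem follows. ∎

### B.5 Proof of Theorem 4

**Part (a).** A state $s$ is seen with probability at most $m\mu(s)$. So, with probability at least $1-\delta/3$, every seen state has $\mu(s)\ge\delta/(3Sm)$. Condition on such a training set and on the candidates.

For a seen state $s$ and any action $a$, a *segment* from $(s,a)$ takes $a$ and then acts uniformly until the next seen state or the end of the episode. By the Markov property, $D'$ can be generated from independent lists of i.i.d. segments, one list for each such pair. Let

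$$
k=\Big\lceil\frac{2V^2}{\varepsilon^2}\log\frac{6K}\delta\Big\rceil,\qquad n\ge\frac{6SAm}\delta\Big(k+\log\frac{3SA}\delta\Big).
$$

Each of these pairs has $\mu(s,a)\ge\delta/(3SAm)$. By (2), with probability at least $1-\delta/3$, the validation set reveals the first $k$ entries of every list.

To simulate episode $j\le k$ of a candidate, draw its action at each seen state it reaches and follow the $j$-th segment of the resulting pair. The candidate is uniform at unseen states, and no state repeats within an episode. Defined on the full lists, these $k$ simulations are therefore i.i.d. episodes of the candidate. By Hoeffding's inequality, all $K$ average returns are within $\varepsilon/2$ of their means with probability at least $1-\delta/3$. By a union bound, selecting the largest average is $(\varepsilon,\delta)$-sound.

**Part (b).** Use the MDP of Section B.4 without parts 2 and 3, with $\beta=24\delta\le1/4$ and uniformly random signs. At each state, the first learner is uniform over the actions taken there by training episodes that reached the tree. If there are none, it is uniform over all actions. The other learners output the uniform policy. All of them are seedless and symmetric.

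With probability greater than $\beta/6=4\delta$, exactly one training episode reaches the tree. The first candidate then follows it to its leaf pair $x^*$ and has value $V'(1/2+\theta_{x^*}\gamma)$. The uniform policy has value within $\rho_1\gamma V'\le\gamma V'/4$ of $V'/2$. The gap is at least $3\gamma V'/4>\varepsilon$, so a successful selection again determines $\theta_{x^*}$.

Condition on the other signs and on the training episodes up to their actions in the layer of the leaves. These are independent of $\theta_{x^*}$. The remaining data contains one training transition from $x^*$, so the KL divergence between the two hypotheses is at most

$$
16\gamma^2\big(1+n\mu(x^*)\big)\le\frac14+\frac{512\,\beta\gamma^2n}{SAm}.
$$

This is at most $1/2$ when $n\le SAm/(2048\beta\gamma^2)$. Pinsker's inequality then gives a failure probability greater than $\delta$ for some $\theta$. ∎
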